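# Multi-Class Learning by Smoothed Boosting at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Smoothed output-code boosting builds a multi-class classifier from binary ones while limiting the influence of single examples. The training error bound of MSmoothBoost contains run-dependent factors with no lower bound, so it does not say how many rounds smoothing costs. In this paper we determine that cost. Suppose there are $k$ classes, no example may receive more than $1/\kappa$ times its uniform weight, and the weak learner has error at most $p=(1-\gamma)/2$. For $\kappa p\le 1/4$ and $k\to\infty$, the best achievable training error is $\frac83\kappa p$. We prove that the optimal number of rounds for coming within $\eta\kappa p$ of this level is

$$\Big(\frac1\beta\ln\frac1\eta+\Theta(\gamma^{-2})\Big)\ln k,$$

where $\beta\approx0.275$ is an explicit constant independent of the edge and of the amount of smoothing. The upper bound is attained by a new polynomial-time algorithm, "MCapBoost". The lower bound holds for every choice of codes, capped weights and decoding rule.

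**Keywords** Boosting · Smoothing · Output codes · Multi-class learning

## 1 Introduction

Output codes reduce a multi-class problem to binary problems by repeatedly splitting the classes into two groups (Dietterich and Bakiri 1995). AdaBoost.OC (Schapire 1997) combines this reduction with boosting: each round uses a new split and new example weights. These weights can concentrate on a few examples, which is harmful when labels are noisy.

To address this problem, Jin and Zhang (2007) proposed MSmoothBoost, which bounds each example's contribution to the loss. Their main result, Theorem 1 of that paper, states the training error bound

$$\prod_{t=1}^T(1-\nu_t\gamma_t^2). \tag{1}$$

Here $\gamma_t$ is the edge of the $t$-th binary classifier, and $\nu_t\le1$ depends on the code, the smoothing parameter and the current margins. With smoothing, badly misclassified examples can push $\nu_t$ toward zero. Hence (1) gives no number of rounds, even if every edge is at least $\gamma$. Moreover, bounding each example's loss does not bound its weight after normalization.

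In this paper we cap the normalized weights and prove a convergence theorem with no run-dependent factors. Under a cap, some training error is unavoidable. Our main result is the exact exponential rate at which this error can be approached. For many classes, the optimal excess error after $T$ rounds decays like

$$\exp(-\beta T/\ln k),$$

after an initial period of $\Theta(\gamma^{-2}\ln k)$ rounds.

This behavior differs from that of unsmoothed boosting, where $O(\gamma^{-2}(\ln k+\ln(1/\eta)))$ rounds give error $\eta$. Under a cap, $\ln(1/\eta)$ must multiply $\ln k$, while the edge affects only the initial period.

Section 2 discusses earlier work. Section 3 presents the algorithm and the bounds, and Sect. 4 concludes. The proofs are in the appendices.

## 2 Related Work

Earlier work falls into two groups. The first studies multi-class boosting without a cap. It includes AdaBoost.OC and AdaBoost.ECC (Guruswami and Sahai 1999), the general theories of Mukherjee and Schapire (2013) and Brukhim et al. (2023), and the analysis of factorized AdaBoost.MH by Zou and Xu (2026).

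The second group studies capped weights for two classes. Servedio (2003) showed that smooth weights give tolerance to malicious noise. Barak et al. (2009) reach error $\kappa$ in $O(\gamma^{-2}\ln(1/\kappa))$ rounds. The hardcore lemma of Holenstein (2005) corresponds to the sharper error $\kappa/2$. Blanc et al. (2024) study the sample complexity of smooth boosting.

The most relevant work is MSmoothBoost, which belongs between these groups. One can also run a smooth binary booster on each column of a fixed code. With relative distance near $1/2$, Hamming decoding loses a factor of about four (Guruswami and Sahai 1999; Allwein et al. 2000). With the booster of Barak et al., this gives error $O(\kappa)$ in $O(\gamma^{-2}\ln(1/\kappa)\ln k)$ rounds. These guarantees reach neither the optimal error nor the optimal number of rounds.

We borrow several ideas.

- The weight update is the product update of Cesa-Bianchi et al. (2007), used with time selection functions as in Blum and Mansour (2007).
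- Rescaling votes and rounding them by a clipped linear rule follows Holenstein (2005).
- The numbers $Q_L/L$ in Appendix 1 are the zero-rate list-decoding thresholds of Blinovsky (1986), and taking majorities of codewords is standard in that subject. The list-size estimate is the usual random coding argument (Elias 1991).
- Forming a list from early rounds and checking it on later rounds follows Chen et al. (2015).
- The lower bound adapts the "babble-and-push" attack of Dey et al. (2013) and uses the strong converse argument of Wolfowitz (1957).

In the causal channels of Chen et al. and Dey et al., one message has an error budget spread over time. In boosting, each round has a budget spread over the examples. The constant $\beta$ arises from this difference.

## 3 A Capped Boosting Algorithm for Multi-Class Learning

Let $(x_1,y_1),\dots,(x_m,y_m)$ be training examples with labels in $\mathcal Y$, where $|\mathcal Y|=k\ge2$. We write $[\cdot]$ for an indicator, $z_+=\max(z,0)$, and $\operatorname{avg}_i$ for the average over the examples. Fix $\kappa\in(0,1]$ and $p\in(0,1/2)$, and put

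$$\gamma=1-2p,\qquad q=\kappa p.$$

In round $t$, a booster chooses a coding function $f_t:\mathcal Y\to\{-1,1\}$ and a distribution $D_t$. The weak learner returns $h_t:\mathcal X\to\{-1,1\}$. They must satisfy, respectively,

$$D_t(i)\le\frac1{\kappa m}\ \text{ for all } i,\qquad \sum_iD_t(i)[h_t(x_i)\ne f_t(y_i)]\le p. \tag{2}$$

As in the game of Freund (1995), the learner is otherwise arbitrary. It may use the sample and the whole past, but not the booster's future random choices. The final classifier is a function of $(h_1(x),\dots,h_T(x))$, and the booster may choose this function after the run.

The cap gives direct protection against noise: a fraction $\zeta$ of corrupted labels changes any weighted error by at most $\zeta/\kappa$.

Our algorithm uses $B$ *blocks* of $n$ rounds each and a small tolerance $\xi$. Put $K=n/\xi$. We write $t\in b$ when round $t$ belongs to block $b$. Every $f_t$ is drawn uniformly and independently.

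**Losses.** Each round is declared *light* or *heavy*, according to its total unnormalized weight. Set $g_t=1$ in light rounds and $g_t=\gamma$ in heavy rounds, and define

$$\ell_t(x,y)=\frac12\Big(1-\frac{f_t(y)h_t(x)}{g_t}\Big).$$

Thus $\ell_t=[h_t(x)\ne f_t(y)]$ in a light round, and $\ell_t=([h_t(x)\ne f_t(y)]-p)/\gamma$ in a heavy round. Let $\phi_b$ be the fraction of heavy rounds in block $b$.

**Lists.** The evidence for label $y$ at $x$ in block $b$ is

$$A_b(x,y)=\sum_{g\in\{1,\gamma\}}\ \sup_{v\in\mathbb R}\sum_{t\in b:\,g_t=g}\big(vf_t(y)h_t(x)-\ln\cosh v\big).$$

If $n'$ rounds have type $g$ and $f_t(y)=h_t(x)$ in $j$ of them, the supremum equals

$$\ln\big(2^{n'}(j/n')^j(1-j/n')^{n'-j}\big), \tag{3}$$

read as $0$ when $n'=0$. In particular $0\le A_b\le n$. The list for block $b$ is

$$\Lambda_b(x)=\Big\{y:\sum_{b'<b}A_{b'}(x,y)>K+n\Big\}. \tag{4}$$

Lists only grow. We call their members *listed*.

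**Tests and costs.** A *test* for $(x,y)$ assigns a number $a_t\in[0,1]$ to each round of the block. Every pair $(x,y)$ has the constant test $a_t=1$. In addition, for every $S\subseteq\Lambda_b(x)$ with $y\in S$ and $2\le|S|\le11$, it has the test

$$a_t^{S,y}=\min\left\{1,\ \frac{|\{z\in S:f_t(z)\ne f_t(y)\}|}{|\{z\in S:f_t(z)=f_t(y)\}|}\right\}.$$

The cost of $y$ in block $b$ is its largest test loss, less a tolerance:

$$d_b(x,y)=\Big(\max_{a}\frac1n\sum_{t\in b}a_t\ell_t(x,y)-2\xi\Big)_+.$$

The example weights will keep the cost of the true labels small on average.

**Decoding.** Given costs $d(x,y)\in[0,\infty]$ and a constant $C$, place half-open intervals of lengths $(1-Cd(x,y))_+$ end to end from $0$, in a fixed order of the labels. Predict the label whose interval contains $\theta$, or a default label if there is none. Let $\mathrm{Dec}(d)$ be this classifier for the single $\theta\in[0,1)$ that minimizes the training error.

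**Schedule.** Let $v_0\approx1.219$ be the positive solution of $\ln\cosh v=v/2$, and define

$$\beta=\int_0^{v_0}\Big(\frac12-\frac{\ln\cosh v}{v}\Big)dv\approx0.275. \tag{5}$$

Since $\ln\cosh v\le v^2/2$, we have $\beta\ge1/4$. Given $\eta\in(0,1]$, set

$$\xi=\frac1{\lceil4000/\eta\rceil},\qquad C=\frac83+\frac\eta2,\qquad r=\Big\lceil\frac1\beta\ln\frac1\eta\Big\rceil,\qquad M=2\cdot10^6 .$$

A *window of duration $s$* consists of $s/\xi$ consecutive blocks, that is, $sK$ rounds. Let $J$ be the least integer with $3(6/7)^J\le\gamma/2$. The run begins with windows $0,\dots,J$ of durations

$$s_0=\lceil600\gamma^{-2}\rceil,\qquad s_j=\big\lceil300\big(1+3(6/7)^{j-1}\gamma^{-2}\big)\big\rceil\quad(1\le j\le J).$$

It ends with a window of duration $r+M$. This determines $B$. We take $n=\max\{n_0,\lceil\xi\ln k\rceil\}$, where $n_0$ is specified in Appendix 2 and does not depend on $k$. Thus $K\ge\ln k$.

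For $1\le j\le J$, let $d^{(j)}(x,y)$ be the average of $d_b(x,y)$ over window $j$ if $y$ is listed at the start of that window, and $\infty$ otherwise.

In the last window we use increasing coefficients. Number its blocks from $1$, and put

$$\mu_b=\xi e^{\beta\min\{\xi b,\,r\}},\qquad d'_b(x,y)=d_b(x,y)+\frac{2\phi_b}{\gamma}[y\notin\Lambda_b(x)].$$

Call $y$ *consistent* at $x$ if $\sum_{t\in b}f_t(y)f_t(z)\le\xi n$ for every block $b$ and every $z\in\Lambda_b(x)\setminus\{y\}$. Define

$$d^*(x,y)=\frac{\sum_b\mu_bd'_b(x,y)}{\sum_b\mu_b}$$

for consistent $y$, and $d^*(x,y)=\infty$ otherwise. Figure 1 summarizes the algorithm.

---

Given: $(x_1,y_1),\dots,(x_m,y_m)$ and $\kappa,p,\eta$

For $b=1,\dots,B$

1. Compute the lists (4). Give each test $a$ of each example $(x_i,y_i)$ the score $\omega_{i,a}=e^{-\xi^2\gamma^2n}$.
2. For each round $t\in b$:
   - Draw $f_t$ uniformly at random.
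   - Let $w_t(i)=\sum_a\omega_{i,a}a_t\big/\big(1+\sum_a\omega_{i,a}\big)$ and $W_t=\operatorname{avg}_iw_t(i)$.
   - If $W_t>\kappa$, the round is heavy, and $D_t(i)=w_t(i)/(mW_t)$.
   - Otherwise it is light, and $D_t(i)=\frac1{\kappa m}\big(w_t(i)+(1-w_t(i))\frac{\kappa-W_t}{1-W_t}\big)$.
   - Obtain $h_t$ from the weak learner.
   - Multiply each $\omega_{i,a}$ by $1+\xi\gamma^2a_t\ell_t(x_i,y_i)$.

Output whichever of $\mathrm{Dec}(d^{(1)}),\dots,\mathrm{Dec}(d^{(J)}),\mathrm{Dec}(d^*)$ has the least training error.

**Fig. 1** The MCapBoost algorithm

---

Both choices of $D_t$ are distributions satisfying the cap in (2). Once the run is complete, all lists and costs at $x$ depend only on $h_1(x),\dots,h_T(x)$. The running time is polynomial in $m$, $k$ and $T$.

### 3.1 Bounds for Training Errors

The weighting and decoding rules already give a bound of the same kind as (1), without the factors $\nu_t$. All expectations below are over the randomness of the run.

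**Proposition 1** *Let $\eta\in(0,1]$. Run one block of Fig. 1 with $n=T$, $\xi=\eta/44$ and all lists equal to $\mathcal Y$. With $C=8/3+\eta$, the training error of $\mathrm{Dec}(d_1)$ satisfies*

$$\mathbb E\,err_T\le\Big(\frac83+\eta\Big)\kappa p+2k^{11}e^{-\eta^2\gamma^2T/2000}.$$

*This also holds for $\kappa=0$, meaning that there is no cap.*

The proof is in Appendix 1. The resulting number of rounds has the leading term $O(\gamma^{-2}\eta^{-2})\ln k$. Our main theorem replaces $\eta^{-2}$ by a logarithm and separates it from the edge.

**Theorem 1** *There is an absolute constant $A$ such that the following holds for all $k\ge2$, $\kappa\in(0,1]$, $p\in(0,1/2)$ and $\eta\in(0,1]$. For every sample and every weak learner satisfying (2), MCapBoost has*

$$\mathbb E\,err_T\le\Big(\frac83+\eta\Big)\kappa p,$$

*and its number of rounds satisfies*

$$T\le\Big(\frac1\beta\ln\frac1\eta+\frac A{\gamma^2}\Big)\ln k+\operatorname{poly}\Big(\frac1\eta,\frac1\gamma\Big)\ln\frac1{\kappa p}.$$

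*The last term does not depend on $k$ or $m$.*

The proof is in Appendix 2. It shows that the early windows either reach the target or place almost every true label on its list. In the second case the last window reaches the target.

One may ask whether better codes or another decoder could converge faster. Let $\mathcal E_T(k)$ be the infimum, over all $T$-round boosters, of the worst-case expected training error over all samples and weak learners, subject to (2).

**Theorem 2** *Fix $\kappa\in(0,1]$ and $p\in(0,1/2)$ with $\kappa p\le1/4$.*

*(a) For all $k$ and $T$, we have $\mathcal E_T(k)\ge(8/3-4/k)\kappa p$.*

*(b) Fix $s\ge0$. If $T=T(k)\le\big(s+\frac1{32\gamma^2}\big)\ln k$, then*

$$\liminf_{k\to\infty}\mathcal E_T(k)\ge\Big(\frac83+\frac43e^{-\beta s}\Big)\kappa p.$$

The proof is in Appendix 3. The condition $\kappa p\le1/4$ holds whenever $\kappa\le1/2$. Taking $s=\beta^{-1}\ln(1/\eta)$ and combining the two theorems gives the optimal number of rounds.

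**Corollary 1** *Let $\kappa p\le1/4$ and $\eta\in(0,1]$. Let $T^*(k)$ be the least $T$ with $\mathcal E_T(k)\le(8/3+\eta)\kappa p$. Then*

$$\frac1\beta\ln\frac1\eta+\frac1{32\gamma^2}\ \le\ \liminf_{k\to\infty}\frac{T^*(k)}{\ln k}\ \le\ \limsup_{k\to\infty}\frac{T^*(k)}{\ln k}\ \le\ \frac1\beta\ln\frac1\eta+\frac A{\gamma^2}.$$

Thus the coefficient $1/\beta\approx3.64$ is exact, and the remaining term has the correct order. A more accurate weak learner lowers the limiting error and shortens the initial period, but it does not change $\beta$.

## 4 Conclusion

We have replaced the run-dependent training error bound of smoothed multi-class boosting by an explicit guarantee under a hard cap on the weights. Its limiting error and its exponential rate are optimal as the number of classes grows.

The results are theoretical, and the absolute constants other than $8/3$ and $\beta$ have not been optimized. Unlike MSmoothBoost, our algorithm needs the bound $p$ in advance, and its output is not a weighted plurality vote. Adapting to unknown edges, finding the best coefficient of $\gamma^{-2}$, and determining the optimal rate when $\kappa p>1/4$ are left open.

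## Appendix 1 Proof of Proposition 1

We first prove two lemmas that are also used for Theorem 1.

**Lemma 1** *Let $\xi\le1/2$. If all lists $\Lambda_b(x_i)$ have at most $N\ge1$ labels, then*

$$\operatorname{avg}_id_b(x_i,y_i)\le q(1-\phi_b)+\frac{N^{10}e^{-\xi^2\gamma^2n}}{\xi\gamma^2n}.$$

*Proof* In a light round, $w_t(i)\le\kappa mD_t(i)$, so (2) gives $\operatorname{avg}_iw_t(i)\ell_t(x_i,y_i)\le q$. In a heavy round, $w_t$ is proportional to $D_t$, so the same average is at most $0$.

Let $\Psi_i=\ln(1+\sum_a\omega_{i,a})$. An example has at most $N^{10}$ tests, so initially $\Psi_i\le N^{10}e^{-\xi^2\gamma^2n}$. In round $t$, $\Psi_i$ increases by

$$\ln\big(1+\xi\gamma^2w_t(i)\ell_t(x_i,y_i)\big)\le\xi\gamma^2w_t(i)\ell_t(x_i,y_i).$$

At the end of the block, therefore,

$$\operatorname{avg}_i\Psi_i\le N^{10}e^{-\xi^2\gamma^2n}+\xi\gamma^2n\,q(1-\phi_b).$$

On the other hand, $|\ell_t|\le1/\gamma$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Hence each final score satisfies

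$$\ln\omega_{i,a}\ge\xi\gamma^2\sum_{t\in b}a_t\ell_t(x_i,y_i)-2\xi^2\gamma^2n.$$

Since $\Psi_i\ge\max\{0,\ln\omega_{i,a}\}$ for every test, $\Psi_i\ge\xi\gamma^2n\,d_b(x_i,y_i)$. □

Put $\tau_L=L-1$ for $2\le L\le10$, and $\tau_{11}=11$. Call $d$ *admissible* at $x$ if

$$C\sum_{y\in S}d(x,y)\ge\tau_{|S|}\qquad\text{for all } S\subseteq\mathcal Y \text{ with } 2\le|S|\le11.$$

**Lemma 2** *If $d$ is admissible at $x_i$ for all $i$ in a set $\mathcal G$, then the training error of $\mathrm{Dec}(d)$ is at most*

$$\operatorname{avg}_i[i\notin\mathcal G]+\operatorname{avg}_i[i\in\mathcal G]\min\{1,Cd(x_i,y_i)\}.$$

*Proof* For $i\in\mathcal G$, let $S=\{y:Cd(x_i,y)<1\}$. The condition for eleven labels gives $|S|\le10$. The intervals thus have total length $|S|-C\sum_{y\in S}d(x_i,y)\le1$. For uniform $\theta$, the probability of an error on $x_i$ is then at most $\min\{1,Cd(x_i,y_i)\}$. The best $\theta$ does at least as well as a uniform one. □

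For independent uniform signs $\sigma_j$, define $Q_L=\frac12\mathbb E\big(L-|\sigma_1+\dots+\sigma_L|\big)$. Then $Q_0=Q_1=0$, and the next values are as follows.

| $L$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| $Q_L$ | $\frac12$ | $\frac34$ | $\frac54$ | $\frac{25}{16}$ | $\frac{33}{16}$ | $\frac{77}{32}$ | $\frac{93}{32}$ | $\frac{837}{256}$ | $\frac{965}{256}$ | $\frac{2123}{512}$ |

For $2\le L\le11$ and $0\le j\le L$, the table gives

$$Q_L\ge\frac L4,\qquad Q_j+\frac{L-j}2\ge Q_L,\qquad Q_L\ge\frac38\tau_L+\frac{[L\ne3]}{50}. \tag{6}$$

Fix $S\subseteq\Lambda_b(x)$ of size $L$, with $2\le L\le11$. On each side of the split $f_t$, the numbers $a_t^{S,y}$ sum to the size of the smaller side. The terms containing $h_t(x)$ therefore cancel in the following sum, whatever the type of the round:

$$\sum_{y\in S}a_t^{S,y}\ell_t(x,y)=\frac12\Big(L-\Big|\sum_{y\in S}f_t(y)\Big|\Big).$$

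The right side lies in $[0,L/2]$ and has mean $Q_L$. Call $S$ *balanced* in block $b$ if the block average of this quantity is at least $Q_L-L\xi$. By Hoeffding's inequality, a set chosen before the block is unbalanced with probability at most $e^{-8\xi^2n}$. A balanced set satisfies

$$\sum_{y\in S}d_b(x,y)\ge Q_L-3L\xi\ge(1-12\xi)Q_L. \tag{7}$$

*Proof of Proposition 1* With probability at least $1-k^{11}e^{-8\xi^2T}$, all sets of sizes $2,\dots,11$ are balanced. Since $C(1-12\xi)\ge8/3$, (6) and (7) then make $d_1$ admissible everywhere. The lemmas give

$$\mathbb E\,err_T\le Cq+\frac{Ck^{10}e^{-\xi^2\gamma^2T}}{\xi\gamma^2T}+k^{11}e^{-8\xi^2T}.$$

If $\xi^2\gamma^2T\ge1$, then $C/(\xi\gamma^2T)\le C\xi\le1$, and the claim follows. Otherwise the claimed bound exceeds $1$. When $\kappa=0$, every round is heavy and the proof is unchanged. □

## Appendix 2 Proof of Theorem 1

### Step 1. Short lists and the number of rounds

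Fix a sequence of $T=Bn$ values $h_t(x)$ and a sequence of round types. There are $4^{Bn}$ choices. For each choice, the totals $\sum_bA_b(x,y)$ are independent across labels. By (3),

$$\mathbb E\exp\Big(\sum_bA_b(x,y)\Big)\le(n+1)^{2B},$$

because $\binom{n'}j(j/n')^j(1-j/n')^{n'-j}\le1$ for every $j$. Apply Markov's inequality and a union bound, using $k\le e^K$. The probability that any list has $2B$ or more labels is at most

$$4^{Bn}\big(k(n+1)^{2B}e^{-K-n}\big)^{2B}\le(n+1)^{4B^2}(2/e)^{2Bn}.$$

When all lists have fewer than $2B$ labels, we say that they are *short*.

Call example $i$ *good* if $y_i$ is consistent at $x_i$ and, in every block, all subsets of $\Lambda_b(x_i)$ of sizes $2,\dots,11$ are balanced. Each list is determined before the codes of its block are drawn. By Hoeffding's inequality, conditionally on the past, the probability that the lists are short and $i$ is not good is at most

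$$B\big((2B)^{11}+2B\big)e^{-\xi^2n/2}\le(2B)^{12}e^{-\xi^2n/2}.$$

Put $\delta=\eta q/20$. Choose an integer $n_0\ge1$ such that, for all $n\ge n_0$, each of

$$(n+1)^{4B^2}(2/e)^{2Bn},\qquad(2B)^{12}e^{-\xi^2n/2},\qquad\frac{(2B)^{10}e^{-\xi^2\gamma^2n}}{\xi\gamma^2n}$$

is at most $\delta$.

We have $J=O(1+\ln(1/\gamma))$ and $\sum_js_j=O(\gamma^{-2})$. The total duration is thus $\xi B\le\beta^{-1}\ln(1/\eta)+A\gamma^{-2}$ for an absolute constant $A$. Hence $n_0=\operatorname{poly}(1/\eta,1/\gamma)\ln(1/q)$ suffices. Since $T\le\xi B\ln k+Bn_0$, the bound on $T$ follows.

From now on, fix a run with short lists. Let $\epsilon$ be its fraction of examples that are not good. We will show that some candidate classifier has error at most

$$\epsilon+C(q+\delta). \tag{8}$$

This proves the theorem, because it gives $\mathbb E\,err_T\le C(q+\delta)+2\delta\le(8/3+\eta)q$.

By Lemma 1, every block satisfies

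$$\operatorname{avg}_id_b(x_i,y_i)\le q(1-\phi_b)+\delta. \tag{9}$$

We also need a property of unlisted labels. Suppose $y\notin\Lambda_b(x)$. Let $c_t$ be real numbers that depend only on the block and type of round $t$, and vanish after block $b$. By (4) and $A_b\le n$,

$$\sum_t\big(c_tf_t(y)h_t(x)-\ln\cosh c_t\big)\le(1+2\xi)K. \tag{10}$$

Use $\ln\cosh v\le v^2/2$ and optimize a common scale factor of the $c_t$. This gives

$$\sum_tc_tf_t(y)h_t(x)\le\Big(3K\sum_tc_t^2\Big)^{1/2}. \tag{11}$$

### Step 2. The early windows

Let $F_j$ be the fraction of examples whose true label is unlisted at the start of window $j$. The last window has index $J+1$.

Consider a window $j\le J$. Let $\phi$ be its fraction of heavy rounds, and let $\bar d_i$ be its average of $d_b(x_i,y_i)$. Let $U$ be the set of examples counted by $F_{j+1}$. For $i\in U$, use the constant test and apply (11) with $c_t=1/g_t$ on the window and $0$ elsewhere. We obtain

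$$\bar d_i\ge\frac12-2\xi-\frac12\sqrt{\frac{3(1+\phi\gamma^{-2})}{s_j}}.$$

Consequently,

$$s_j\ge300(1+\phi\gamma^{-2})\quad\Longrightarrow\quad\bar d_i\ge\frac7{16}\ \text{ for all } i\in U. \tag{12}$$

The condition holds in window $0$. Thus (9) gives $F_1\le\frac{16}7(q+\delta)\le3q$.

Now let $1\le j\le J$, and suppose $F_j\le3q(6/7)^{j-1}$. Since $C(1-12\xi)\ge8/3$, (6) and (7) make $d^{(j)}$ admissible at every good example. The true labels of the examples in $U$ are also unlisted at the start of window $j$. Lemma 2 and (9) therefore bound the error of $\mathrm{Dec}(d^{(j)})$ by

$$\epsilon+C(q+\delta)+\Big\{F_j-Cq\phi-C\operatorname{avg}_i[i\in U]\bar d_i\Big\}.$$

If the term in braces is nonpositive, (8) holds. Otherwise $\phi\le F_j/q\le3(6/7)^{j-1}$, so (12) applies. Positivity of the same term then gives

$$F_j\ge\frac7{16}CF_{j+1}\ge\frac76F_{j+1}.$$

By induction, either (8) holds for an early candidate or $F_{J+1}\le\gamma q/2$. Assume the latter. By (9), every block of the last window satisfies

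$$\operatorname{avg}_id'_b(x_i,y_i)\le q(1-\phi_b)+\delta+\frac{2\phi_b}\gamma\cdot\frac{\gamma q}2=q+\delta.$$

True labels of good examples are consistent. By Lemma 2, it remains only to show that $d^*$ is admissible at every good example.

### Step 3. One label in the last window

Fix a good example and omit $x$ from the notation. Number the blocks of the last window from $1$, and put

$$Z=\sum_b\mu_b,\qquad\rho_b(y)=\frac1n\sum_{t\in b}f_t(y)h_t(x),\qquad e_b(y)=\rho_b(y)-\frac12.$$

The blocks with $\xi b>r$ contribute $Me^{\beta r}$ to $Z$. The others contribute at most $(\beta^{-1}+\xi)e^{\beta r}$. Hence

$$Me^{\beta r}\le Z\le(M+5)e^{\beta r}. \tag{13}$$

The constant test gives

$$d_b(y)\ge\frac{1-\rho_b(y)}2-\frac{\phi_b}{2\gamma}-2\xi. \tag{14}$$

The next lemma is where the value of $\beta$ enters.

**Lemma 3** *If $y\notin\Lambda_{b^*}$ for a block $b^*$ of the last window, then*

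$$\sum_{b=1}^{b^*}\mu_be_b(y)\le2+3\xi e^{\beta r}.$$

*Proof* Let $G(v)=v/2-\ln\cosh v$. On $[0,v_0]$, this function is nonnegative and has total variation at most $v_0/2\le1$. Put $\sigma=\min\{\xi b^*,r\}$ and $c_b=v_0\mu_b/\mu_{b^*}$ for $b\le b^*$. Apply (10) with coefficient $c_b$ on block $b$, and divide by $K$:

$$\xi\sum_{b\le b^*}c_be_b(y)\le1+2\xi-\xi\sum_{b\le b^*}G(c_b).$$

For $\xi b\le\sigma$ we have $c_b=v_0e^{\beta(\xi b-\sigma)}$. Comparing the corresponding Riemann sum with its integral gives

$$\xi\sum_{b\le b^*}G(c_b)\ge\frac1\beta\int_{v_0e^{-\beta\sigma}}^{v_0}\frac{G(v)}v\,dv-\xi\ge1-2v_0e^{-\beta\sigma}-\xi.$$

The last step uses (5), $G(v)/v\le1/2$ and $\beta\ge1/4$. Thus $\xi\sum_{b\le b^*}c_be_b(y)\le3\xi+2v_0e^{-\beta\sigma}$. Since $\xi c_b=v_0e^{-\beta\sigma}\mu_b$ and $v_0\ge1$, the lemma follows. □

### Step 4. Admissibility in the last window

A set containing an inconsistent label has infinite cost. We may therefore assume that all labels in $S$ are consistent.

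*Sets of size three.* For distinct $y,z\in S$, the inequality $h_t(x)(f_t(y)+f_t(z))\le1+f_t(y)f_t(z)$ and consistency give

$$e_b(y)+e_b(z)\le\xi\qquad\text{whenever } y \text{ or } z \text{ is listed}. \tag{15}$$

Write $S=\{z_1,z_2,z_3\}$ in the order in which the labels enter the list, with those that never enter placed last. We claim that every block satisfies

$$\sum_{y\in S}d'_b(y)\ge\frac34-9\xi-\frac12\Big([z_1\notin\Lambda_b]\big(e_b(z_1)+e_b(z_3)\big)+[z_2\notin\Lambda_b]\,e_b(z_2)\Big). \tag{16}$$

If all three labels are listed, this is (7). Otherwise, the extra term $2\phi_b/\gamma$ of an unlisted label covers the three terms $\phi_b/(2\gamma)$ in (14). Hence

$$\sum_{y\in S}d'_b(y)\ge\frac34-6\xi-\frac12\sum_{y\in S}e_b(y).$$

There are three cases.

- If no label is listed, (16) follows directly.
- If only $z_1$ is listed, apply (15) to $z_1,z_3$.
- If exactly $z_1,z_2$ are listed, (15) applies to all three pairs and gives $\sum_{y\in S}e_b(y)\le3\xi/2$.

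This proves (16). Multiply it by $\mu_b/Z$ and sum over $b$. Each of the three terms $e_b(z_j)$ is summed over an initial segment of blocks in which $z_j$ is unlisted. By Lemma 3, (13) and $e^{-\beta r}\le\eta$,

$$\sum_{y\in S}d^*(y)\ge\frac34-9\xi-\frac{3(2+3\xi e^{\beta r})}{2Me^{\beta r}}\ge\frac34-\frac\eta{100}\ge\frac2C.$$

*Sets of size $L\ne3$, with $2\le L\le11$.* Suppose $j$ members of $S$ are listed in block $b$. Their total cost is at least $Q_j-3j\xi$, by (7) if $j\ge2$ and trivially otherwise. Applying (14) to the other members and using (6), we get

$$\sum_{y\in S}d'_b(y)\ge Q_L-33\xi-\frac12\sum_{y\in S\setminus\Lambda_b}\rho_b(y).$$

We use this bound only in the blocks with $\xi b>r$. These contain $MK$ rounds and have equal coefficients $\mu_b$. For each $y$, (11) gives

$$\xi\sum_{b:\ \xi b>r,\ y\notin\Lambda_b}\rho_b(y)\le\sqrt{3M}.$$

The other blocks have nonnegative costs. Using (13), $33\xi\le0.01$ and $M=2\cdot10^6$, we conclude that

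$$\sum_{y\in S}d^*(y)\ge\frac{M(Q_L-0.01)-10\sqrt M}{M+5}\ge Q_L-\frac1{50}\ge\frac38\tau_L\ge\frac{\tau_L}C.$$

Thus $d^*$ is admissible at every good example, and (8) follows. □

## Appendix 3 Proof of Theorem 2

We prove (b) first. In this appendix let $K=\ln k$ and $T_0=\lfloor K/(32\gamma^2)\rfloor$. Since $\mathcal E_T(k)$ is nonincreasing in $T$, we may take $T=\lfloor(s+1/(32\gamma^2))K\rfloor$. Fix $0<\alpha<4q\le1$.

### Step 1. The weak learner

Take $m$ distinct points with independent uniform labels. Mark each example independently with probability $\alpha$. On unmarked examples, the learner always answers $f_t(y)$, where $y$ is the true label.

Each marked example independently draws $u$ uniformly from $(0,1)$. For $t>T_0$, put $v_t=v_0ue^{\beta(t-T_0)/K}$. Its answers have two phases.

*Noisy phase.* With a fresh coin in each round, answer $f_t(y)$ with probability $(1+\rho_t)/2$ and $-f_t(y)$ otherwise, where

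$$\rho_t=\begin{cases}\min\{1,4\gamma u\},&t\le T_0,\\ \tanh v_t,&t>T_0\text{ and }v_t\le v_0.\end{cases}$$

*Majority phase.* At the first $t>T_0$ with $v_t>v_0$, draw $y',y''$ independently from the posterior distribution of $y$ given $u$ and this example's previous answers. In computing this posterior, treat the previous coding functions as fixed. From then on, answer the majority of $f_t(y),f_t(y'),f_t(y'')$.

If these answers would ever violate (2), the learner instead answers correctly on all examples in that round and afterwards. It is therefore always a valid weak learner.

Give each example an independent seed containing all its random choices. For a fixed sequence $f_1,\dots,f_T$, the examples and their prescribed answers are independent and identically distributed. For fixed $k$ and $T$, there are finitely many code sequences and decoders. Hence, as $m\to\infty$, all unweighted binary errors and all final training errors converge in probability to their means, simultaneously over code sequences and decoders. The prescribed answer in round $t$ uses only $f_1,\dots,f_t$, so this also covers adaptive choices by the booster.

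### Step 2. The prescribed answers satisfy (2) with high probability

Fix a code sequence and a marked example, and let $t>T_0$. Conditionally on $v_t\le v_0$, the variable $v_t$ is uniform on $(0,v_0]$. The conditional probability of a wrong answer is therefore

$$\frac12\Big(1-\frac1{v_0}\int_0^{v_0}\tanh v\,dv\Big)=\frac12\Big(1-\frac{\ln\cosh v_0}{v_0}\Big)=\frac14.$$

In the majority phase, $y,y',y''$ are independent and identically distributed given $u$ and the noisy answers. If their common distribution gives mass $z$ to $\{f_t=1\}$, the error probability is

$$z(1-z)^2+(1-z)z^2=z(1-z)\le\frac14.$$

The mean unweighted error in round $t$ is thus at most $\alpha/4<\kappa p$. By the cap, with probability tending to one, every allowed $D_t$ has error at most $p$.

For $t\le T_0$ and $\gamma\ge1/4$, we have $\rho_t\ge u$, and the same argument applies.

For $t\le T_0$ and $\gamma<1/4$, let $\rho(i)=4\gamma u_i$ on marked examples and $\rho(i)=1$ on the others. Every allowed $D_t$ satisfies

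$$\sum_iD_t(i)\rho(i)\ge2\gamma-\frac1\kappa\operatorname{avg}_i(2\gamma-\rho(i))_+.$$

The right side converges to $2\gamma-\alpha\gamma/(2\kappa)$, which exceeds $\gamma$ because $\alpha<2\kappa$. The coins of round $t$ are independent of $D_t$, and $\sum_iD_t(i)^2\le1/(\kappa m)$. By Chebyshev's inequality, the realized edge exceeds $\gamma$ with probability tending to one.

Hence the probability that the learner abandons the prescribed answers tends to zero as $m\to\infty$.

### Step 3. The noisy phase does not reveal the label

Fix $u$ and a code sequence. Let $N\le T$ be the number of noisy rounds, and define

$$X=\sum_{t\le N}\ln\big(1+\rho_tf_t(y)h_t(x)\big).$$

The terms are independent and have uniformly bounded variances, so $\operatorname{Var}X=O(K)$. The distribution of $X$ does not depend on the code.

Each term has mean at most $\rho_t^2$. The first $T_0$ terms therefore contribute at most $16\gamma^2u^2T_0\le Ku^2/2$ to $\mathbb EX$.

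A later term has mean $I(v_t)$, where

$$I(v)=v\tanh v-\ln\cosh v=\int_0^v\frac{z\,dz}{\cosh^2z}.$$

The function $I$ is increasing and at most $\ln2$, and its integral form gives $I(uv)\ge u^2I(v)$. Since $\int_0^{v_0}\tanh v\,dv=v_0/2$, definition (5) gives $\int_0^{v_0}I(v)\,dv/v=\beta$. It follows that $\int_0^{uv_0}I(v)\,dv/v\ge u^2\beta$, and so

$$\sum_{T_0<t\le N}I(v_t)\le1+\frac K\beta\int_{uv_0}^{v_0}\frac{I(v)}v\,dv\le1+K(1-u^2).$$

Altogether, $\mathbb EX\le K(1-u^2/2)+1$.

Given the label, a sequence of noisy answers has probability $2^{-N}e^X$. Summing over the $2^N$ sequences shows that any guess $\hat y$ based on these answers and $u$ satisfies

$$\Pr(\hat y=y,\ X\le\theta\mid u)\le e^\theta/k\qquad\text{for every }\theta.$$

Take $\theta=K(1-u^2/4)$. Every guess, randomized or not, then succeeds with probability at most

$$\pi_k(u)=e^{-Ku^2/4}+\Pr\big(X>K(1-u^2/4)\mid u\big).$$

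This bound does not depend on the code. By Chebyshev's inequality, $\pi_k(u)\to0$ for each $u>0$. Dominated convergence gives $\mathbb E\pi_k(u)\to0$.

### Step 4. The final error

Fix a code sequence and a decoder. If a marked example is still in the noisy phase at round $T$, it is classified correctly with probability at most $\pi_k(u)$.

Otherwise $y,y',y''$ remain exchangeable given $u$ and all the answers, because majority is symmetric. The number of these three labels equal to the prediction is at most one plus the number of equal pairs among them. The probability of a correct prediction is therefore at most

$$\frac13+\Pr(y'=y\mid u)\le\frac13+\pi_k(u),$$

where the last step holds because $y'$ is a guess based on the noisy answers and $u$.

The noisy phase lasts through round $T$ with probability $e^{-\beta(T-T_0)/K}$, which tends to $e^{-\beta s}$. Uniformly over code sequences and decoders, the mean error is thus at least

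$$\alpha\Big(\frac23+\frac13e^{-\beta s}\Big)-o(1)\qquad(k\to\infty).$$

For each $k$, let $m\to\infty$. Steps 1 and 2 transfer this bound to every booster, on average over the labels and hence for some sample. Letting $k\to\infty$ and then $\alpha\uparrow4q$ proves (b).

For (a), begin the majority phase in round $1$, with $y',y''$ independent and uniform. The majority calculation in Step 2 applies to all rounds. In Step 4 we now have $\Pr(y'=y)=1/k$, so the mean error is at least $\alpha(2/3-1/k)$. Letting $m\to\infty$ and $\alpha\uparrow4q$ completes the proof. □
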